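# Reinforcement Learning and Combination Locks

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy search asks for a strategy that is nearly as good as the best member of a given class, in an unknown Partially Observable Markov Decision Process (POMDP) that allows only actions and resets. Mansour showed that an efficient online algorithm with a constant mistake bound suffices for polynomial time search.

We give a condition that is both necessary and sufficient, for deterministic strategies that act on the last observation or on a window of observations. Polynomial time search is possible in all POMDPs and at all horizons exactly when *deterministic combination locks of a single depth* can be opened in polynomial time. If the output has to belong to the class, the condition becomes that the class is efficiently and properly PAC learnable and reaches polynomially many leaves of such a lock. The proof is a black box reduction whose exponent in the horizon is optimal up to an additive constant. We also show that, if one-way permutations exist, an efficient algorithm with a small mistake bound is not necessary.

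## 1 Introduction

An agent in a large unknown environment usually cannot hope to act optimally. It can instead fix a class of strategies $\mathcal F$ and try to do almost as well as the best of them. For which classes can this be done in polynomial time, with no assumption on the environment?

Kearns, Mansour and Ng [KMN99] showed that about $2^H$ random trajectories, where $H$ is the horizon, carry enough information for any class of small VC dimension. Mansour [Man99] took up the computational question. He turned an online algorithm that learns $\mathcal F$ with $d$ mistakes into a search algorithm with running time $(H/\epsilon)^{O(d)}$, where $\epsilon$ is the accuracy. His lower bound, which is exponential in the optimal mistake bound, counts only trajectories. This leaves open which computational ability the agent really needs.

In this work we show that it needs exactly the ability to open combination locks. A lock is a binary tree with an observation at every internal node and a prize at one leaf, which some strategy in $\mathcal F$ reaches. A lock has no noise and calls for no generalization. At depth $k$, blind guessing spends $2^k$ trajectories per success.

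Let $\Phi(k,d)=\sum_{i\le d}\binom ki$. Suppose that at one depth $k>d$ some algorithm spends at most $\Phi(k,d)$ trajectories per success. Our main result (Theorem 4.4) uses this algorithm as a black box to find a near-best strategy in every POMDP and at every horizon. For fixed $d$ the overhead is $(H/\epsilon)^{d+O(1)}$. Since $\Phi(k,k-1)=2^k-1$, even a slight advantage over blind guessing at one depth makes the dependence on the horizon polynomial. An algorithm with mistake bound $d$ meets our assumption, so the result of [Man99] is a special case.

This leads to two characterizations for strategies that act on an $n$-bit observation.

- Polynomial time search is possible if and only if locks of depth $n$ can be opened in polynomial time (Theorem 5.1).
- Polynomial time search with an output from the class is possible if and only if the class is properly PAC learnable in polynomial time and reaches polynomially many leaves in locks of depth $n$ (Theorem 5.2). So for a properly learnable class, polynomially many trajectories always imply polynomial time.

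We also give a class that can be searched with a number of trajectories independent of $n$, although every efficient online algorithm makes $\Omega(n)$ mistakes on it (Theorem 6.2).

The proof has two parts. We first design a learner that imitates a teacher with $\tilde O(H/\epsilon)$ queries, all asked between trajectories. We then remove the teacher by following both answers to each query, and use the black box to discard branches. To count the surviving branches we prove that a single value of the tree growth function bounds all its later values (Theorem 3.4). The analogous statement for the ordinary growth function was conjectured by Bondy and Hajnal and refuted by Bukh and Goaoc [BG19]. For trees it is true, and we derive it from Harper's isoperimetric inequality. The case $k=d+1$ is the known Sauer lemma for trees (see [ZC16, Bha21]).

Recent work on arbitrary strategy classes has concentrated on the number of trajectories [JLR+23, LLS+26]. It treats layered, fully observed MDPs, and shows that there stochastic dynamics can be superpolynomially harder than deterministic dynamics. This does not conflict with our result, since a lock may show any observation at any node. Golowich, Moitra and Rohatgi [GMR24] show that in block MDPs exploration can be computationally harder than supervised learning. Theorem 5.2 rules out such a gap in our setting.

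Two other works are close to ours. First, a procedure that finds consistent hypotheses gives an online algorithm with $2^{O(d)}$ mistakes, where $d$ is the optimal mistake bound [AAD+23, KS24]. Combined with [Man99], this gives a search algorithm with exponent $2^{O(d)}$. From the same procedure we obtain $d+O(1)$. Second, Delle Rose, Kozachinskiy and Steifer [DKS24] study algorithms that point to an unreachable leaf of a complete tree. These are our *pruners* in the case $k=d+1$. They prove that such algorithms do not give computable online learning, so our reduction cannot pass through a mistake bounded algorithm.

Section 2 contains the definitions. Section 3 treats deterministic locks, and Section 4 treats general POMDPs. The characterizations are in Section 5 and the lower bounds are in Section 6.

## 2 Preliminaries

### 2.1 POMDPs and strategies

We use the access model of [Man99]. The actions are $\{0,1\}$, and the agent can execute an action or reset the POMDP. A *trajectory* $(o_1a_1r_1\ldots o_Ha_Hr_H)$ lists observations, actions and rewards, which come from countable sets. Its return is scaled to lie in $[0,1]$.

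A *history* is a prefix $p=(o_1a_1r_1\ldots o_h)$ with $1\le h\le H$. A *strategy* $g$ is a deterministic map from histories to actions, and $V(g)$ is its expected return. A history is *consistent* with $g$ if every action in it is the one that $g$ chooses.

Let $q(p)$ be the probability of the observations and rewards in $p$ when the actions in $p$ are executed. For a set of histories let $q(Z)=\sum_{p\in Z}q(p)$. A trajectory of $g$ passes through $p$ with probability $q(p)$ if $p$ is consistent with $g$, and with probability $0$ otherwise. Therefore

$$\sum_{p\text{ consistent with }g}q(p)=H. \tag{1}$$

Let $e(f,g)$ be the probability that a trajectory of $g$ contains a history $p$ with $f(p)\ne g(p)$. A trajectory on which $f$ and $g$ agree throughout has the same probability under both. Any other trajectory is possible under at most one of them. Hence $e(f,g)$ is the total variation distance between the two distributions of trajectories. In particular it satisfies the triangle inequality, and $|V(f)-V(g)|\le e(f,g)$.

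The class $\mathcal F$ is a nonempty set of Boolean functions on $X=\{0,1\}^n$. A known, efficiently computable map assigns an input $x(p)\in X$ to each history, and we write $f(p)$ for $f(x(p))$. The strategies are *reactive* if $x(p)$ is the last observation. In Section 4 the map is arbitrary, and it may encode the whole history.

A strategy $g$ is *$\epsilon$-near-best* if $V(g)\ge\max_{f\in\mathcal F}V(f)-\epsilon$. As in [Man99], the *realizable* case is the one in which we also require $g\in\mathcal F$.

### 2.2 Trees, locks and pruners

A *tree* is a finite binary tree in which every internal node has a label from $X$, a $0$-child and a $1$-child. A function $f$ walks down from the root, moving from a node labeled $x$ to its $f(x)$-child. A node is *feasible* if some $f\in\mathcal F$ reaches it. The *tree growth function* $W(h)$ is the maximum number of feasible leaves in a tree of depth at most $h$.

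A *minor* of a tree is obtained by repeatedly replacing the subtree at a node by the subtree at one of its children. To *delete* a leaf is to replace the subtree at its parent by the subtree at its sibling. These operations only remove tests from the path to a surviving leaf. Hence a leaf that is infeasible in a minor is infeasible in the original tree.

A *lock* of depth $k$ is a complete tree of depth $k$ in which one feasible leaf is the *prize*. We regard it as a deterministic POMDP with horizon $k$. The agent starts at the root, observes the label of its node, and moves to the child named by its action. The reward is $1$ on entering the prize and $0$ otherwise.

An *opener* for depth $k$ is a randomized algorithm that generates at most $\ell$ trajectories, runs in time at most $\tau$, and reaches the prize of every lock of depth $k$ with probability at least $\rho>0$. Its *cost* is $\ell/\rho$.

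For example, an online algorithm with mistake bound $d$ gives an opener of cost $\Phi(k,d)$, by the construction of experts in [BPS09]. Choose a uniformly random set of at most $d$ steps. Follow the predictions of the algorithm except at these steps, and always report the executed action to it as the correct label. If the chosen set is the set of its mistakes on the path to the prize, the prize is reached.

From now on $1\le d<k$ and $N=\Phi(k,d)$. A *$(k,d)$-pruner* is a deterministic algorithm that receives a tree of depth at most $k$ with exactly $N+1$ leaves, and returns an infeasible leaf.

### 2.3 Harper's theorem and Hoeffding's inequality

For $C\subseteq\{0,1\}^h$, let $\Gamma(C)$ be the set of points at Hamming distance at most one from $C$. Order the cube by Hamming weight. Between two vectors of equal weight, put first the one that has a $1$ at the first coordinate where they differ.

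**Theorem 2.1** ([Har66], see [Bol86]) *If $C$ is an initial segment of this order, then so is $\Gamma(C)$, and $|\Gamma(C)|\le|\Gamma(C')|$ for every $C'$ with $|C'|=|C|$.*

By Hoeffding's inequality, the average of $r$ independent copies of a variable in $[0,1]$ differs from its mean by $\eta$ or more with probability at most $2e^{-2r\eta^2}$. We also use $2^d\le\Phi(h,d)\le(eh/d)^d$ for $h\ge d$. We write $\log$ for the base two logarithm, and assume $0<\epsilon,\delta<1$.

## 3 Deterministic locks

In this section we pass from one depth to all depths. The first step is to obtain a pruner by watching which leaves the opener neglects.

**Lemma 3.1** *Every opener for depth $k$ has cost at least $W(k)$. Given an opener of cost at most $N+1-\gamma$, where $0<\gamma\le1$, we can construct an algorithm that is a $(k,d)$-pruner with probability at least $1-\delta$. The construction and each call take time $\mathrm{poly}(n,N,\tau,1/\gamma,\log(1/\delta))$.*

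**Proof:** Let $T$ be a tree of depth at most $k$. Extend it implicitly to a complete tree of depth $k$, using the label $0^n$. Simulate the opener on this tree with all rewards zero, and stop it if it exceeds its bounds. For a leaf $u$ of $T$, let $\theta_u$ be the probability that some trajectory passes through $u$. Each trajectory passes through at most one leaf of $T$, so $\sum_u\theta_u\le\ell$.

If $u$ is feasible, we may put a prize at or below it. The run in the resulting lock is identical to the simulation until the prize is reached. Hence $\theta_u\ge\rho$, and the first claim follows.

Now let $T$ have $N+1$ leaves. Some leaf has $\theta_u\le\ell/(N+1)$, while every feasible leaf has

$$\theta_u\ge\frac{\ell}{N+1-\gamma}\ge\frac{\ell}{N+1}+\frac{\gamma}{(N+1)^2}.$$

Repeat the simulation $r$ times and return a leaf that was visited in the fewest repetitions. By Hoeffding's inequality, this leaf is feasible with probability at most $2(N+1)\exp(-r\gamma^2/(2(N+1)^4))$.

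There are at most $4^N2^{nN}$ trees with $N+1$ leaves. So for a polynomial $r$, with probability at least $1-\delta$, a single choice of coins is correct on all of them. We toss these coins once and fix them. □

A pruner can shrink a tree as long as the tree has a shallow minor with many leaves. We need to bound the size of a tree that has no such minor.

Let $\mu_h(T)$ be the maximum number of leaves in a minor of $T$ of depth at most $h$. It equals $1$ if $h=0$ or if $T$ is a leaf. Otherwise, with $T_0,T_1$ the subtrees of the root,

$$\mu_h(T)=\max\{\mu_h(T_0),\ \mu_h(T_1),\ \mu_{h-1}(T_0)+\mu_{h-1}(T_1)\}. \tag{2}$$

We compare this recursion with one for the cube. For $0\le s\le2^h$ define

$$I_h(s)=\max\{|C|:\ C\subseteq\{0,1\}^h,\ |\Gamma(C)|\le s\}.$$

This is nondecreasing in $s$.

**Lemma 3.2** *(i) For $1\le d<h$ we have $I_h(\Phi(h,d))\le\Phi(h,d-1)$.*

*(ii) For $h\ge1$ and $0\le s_0,s_1\le2^{h-1}$,*
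$$I_h(s_0+s_1)\ge\min\{I_{h-1}(s_0),s_1\}+\min\{I_{h-1}(s_1),s_0\}.$$

**Proof:** (i) An initial segment with more than $\Phi(h,d-1)$ points contains all vectors of weight less than $d$ and one of weight $d$. Its neighborhood contains all vectors of weight at most $d$ and one of weight $d+1$, so it has more than $\Phi(h,d)$ points. By Theorem 2.1 the same bound holds for every set of that size.

(ii) In $\{0,1\}^{h-1}$, let $A_b$ be the initial segment of size $s_b$, and let $C_b$ be the initial segment of size $\min\{I_{h-1}(s_b),s_{1-b}\}$. Then $C_b\subseteq A_{1-b}$. By Theorem 2.1, $\Gamma(C_b)$ is an initial segment of size at most $s_b$, so $\Gamma(C_b)\subseteq A_b$. Thus the neighborhood of $(C_0\times\{0\})\cup(C_1\times\{1\})$ lies in $(A_0\times\{0\})\cup(A_1\times\{1\})$, which has $s_0+s_1$ points. □

**Lemma 3.3** *For every tree $T$ and every $h\ge0$,*
$$\mu_{h+1}(T)\le\mu_h(T)+I_h(\mu_h(T)).$$

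**Proof:** We use induction on the size of $T$. The claim is clear for a leaf. It holds for $h=0$, since $\mu_1(T)\le2$ and $I_0(1)=1$.

Otherwise let $s=\mu_h(T)$. If $\mu_{h+1}(T)=\mu_{h+1}(T_b)$ for some $b$, the claim follows from the inductive hypothesis and $\mu_h(T_b)\le s$. By (2), the remaining case is $\mu_{h+1}(T)=\mu_h(T_0)+\mu_h(T_1)$.

Since $\mu_{h-1}(T_0)+\mu_{h-1}(T_1)\le s\le2^h$, we can write $s=s_0+s_1$ with integers $\mu_{h-1}(T_b)\le s_b\le2^{h-1}$. By (2) and the inductive hypothesis,

$$\mu_h(T_b)\le\min\{s,\ s_b+I_{h-1}(s_b)\}=s_b+\min\{s_{1-b},\ I_{h-1}(s_b)\}.$$

Sum over $b$ and apply Lemma 3.2(ii). □

**Theorem 3.4** *Let $1\le d<k\le h$. If $\mu_k(T)\le\Phi(k,d)$, then $\mu_h(T)\le\Phi(h,d)$. Consequently, if $W(k)\le\Phi(k,d)$, then $W(h)\le\Phi(h,d)$.*

**Proof:** Suppose that $\mu_j(T)\le\Phi(j,d)$ with $j>d$. Lemmas 3.3 and 3.2(i) give $\mu_{j+1}(T)\le\Phi(j,d)+\Phi(j,d-1)=\Phi(j+1,d)$. The first claim follows by induction.

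For the second claim, take a tree of depth at most $h$ and delete the leaves that are infeasible in it. In every minor of the resulting tree $T$ all leaves are feasible. Hence $\mu_k(T)\le W(k)$, and the first claim applies. □

We now use the pruner to replace a teacher. A *query program* is a randomized algorithm that works in $S$ stages. In each stage it computes, generates at most one trajectory, and then may ask for the value at one input. Whatever the answers, it asks at most $Q$ queries and keeps within its time bound. An *$f$-run* is a run in which the answers are given by $f$. No query is asked in the middle of a trajectory, so we can copy the state of the program without copying the state of the POMDP.

The next lemma follows both answers to every query and discards branches that can be excluded. This kind of pruning is familiar from recursion theory [Kum92].

**Lemma 3.5** *Given a $(k,d)$-pruner and a query program with $Q\ge k$, we can produce, without a teacher, a list of at most $\Phi(Q,d)$ complete runs with the following property. For every $f\in\mathcal F$, one entry of the list is an $f$-run, and it is distributed as a run with teacher $f$.*

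*We use at most $S\,\Phi(Q,d)$ trajectories. The time is $\Phi(Q,d)$ times a fixed polynomial in $n,Q,N$ and the running times of the program and the pruner.*

**Proof:** We keep a tree $T$ with a copy of the program at each leaf. Initially $T$ is a single leaf. For each stage we do the following.

1. Execute the stage on every copy, with fresh coins and a fresh trajectory. If a copy asks for $x$, label its leaf by $x$ and add two children. They hold copies that receive the answers $0$ and $1$.
2. While $\mu_k(T)>N$, find a minor of depth at most $k$ with exactly $N+1$ leaves. Apply the pruner to it, and delete the returned leaf from $T$.

The invariant is that each $f\in\mathcal F$ reaches a leaf whose copy has received only the answers of $f$. Step 1 preserves this. In step 2 the deleted leaf is infeasible in $T$. So every $f\in\mathcal F$ that reaches its parent continues to its sibling, and the deletion does not change the leaf that $f$ reaches. The copy that $f$ reaches before a stage is determined by the past, and it executes the stage with fresh randomness. Its run therefore has the required distribution.

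The depth of a leaf is at most the number of queries of its copy. So after step 2 the tree has $\mu_Q(T)\le\Phi(Q,d)$ leaves, by Theorem 3.4. Each stage thus uses at most $\Phi(Q,d)$ trajectories and $2\Phi(Q,d)$ deletions.

For the time bound, store $\mu_0,\ldots,\mu_k$ at every node. Recompute these values by (2) after step 1. A deletion changes them along one path only. To extract a minor of depth at most $h$ with exactly $s\le\mu_h(T)$ leaves, proceed recursively:

- If $s=1$, take any leaf.
- Otherwise, if $s\le\mu_h(T_b)$ for some $b$, continue in $T_b$.
- Otherwise keep the root, write $s=s_0+s_1$ with $1\le s_b\le\mu_{h-1}(T_b)$, and continue in both subtrees.

For $s=N+1$ this visits $O(NQ)$ nodes. □

The bounds on time and trajectories hold even if the pruner returns wrong leaves.

**Theorem 3.6** *Given a $(k,d)$-pruner, every lock of depth $H\ge k$ can be opened with $(H+1)\Phi(H,d)$ trajectories.*

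**Proof:** Consider the program that in each of $H$ stages executes the answers received so far, reads the next label, and asks for its value. Apply Lemma 3.5 and execute every answer sequence in the list. □

## 4 General POMDPs

In a stochastic environment the agent may never see the same history twice, so the query program has to generalize. We first obtain a supervised learner from the pruner. The ingredients are standard: halving [Lit88], boosting [Fre95] and sample compression [LW86].

Let $B=64\lceil\log N\rceil$. We allow a distribution $D$ to produce a blank draw $\bot$, which has no label. The *error* of a hypothesis $\varphi$ is $D\{x\in X:\varphi(x)\ne f(x)\}$.

**Lemma 4.1** *Let $L\ge1$ be an integer and let $v=25BL^2$. Given a $(k,d)$-pruner, there is a learner with the following property. For every $f\in\mathcal F$, every distribution $D$ on $X\cup\{\bot\}$ and every $1\le s\le2^L$, from $s$ independent draws labeled by $f$ it returns a deterministic hypothesis of expected error at most $v/s$. For arbitrary labels, the learner and the hypothesis run in time polynomial in $n,N,2^L$ and the time of the pruner.*

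**Proof:** For $z\in X^B$, apply Lemma 3.5 with $Q=\max\{B,k\}$ to the program that asks for $z_1,\ldots,z_B$. The resulting set $\Lambda(z)$ of answer vectors is a deterministic function of $z$, and it contains $(f(z_1),\ldots,f(z_B))$. We claim that

$$|\Lambda(z)|\le2^{B/8}\le(2N)^8 .$$

If $B\le k$, the size is at most $N$. Otherwise it is at most $(eB/d)^d$, and we use $B\ge64d$ together with $\log(ey)\le y/8$ for $y\ge64$.

A *weak hypothesis* is given by labeled examples $z_1,\ldots,z_B$ and an index $j\le B$. On input $x$ it replaces $z_j$ by $x$ and computes $\Lambda$ of the new sequence. It keeps the vectors that match the first $j-1$ labels and returns their majority value at position $j$. If there is a tie, or no vector is left, it returns $0$.

Suppose that $z_1,\ldots,z_B,x$ are independent draws from one distribution on $X$, and $j$ is uniform. Then the new sequence is independent of $j$. For any fixed sequence the majority is wrong at no more than $\log|\Lambda|\le B/8$ positions, since each such position removes at least half of the remaining vectors. The expected error is therefore at most $1/8$. So the error is at most $1/4$ with probability at least $1/2$.

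The learner discards the blank draws, and returns the zero function if nothing is left. Otherwise it gives each example weight one and performs $5L$ iterations. In each iteration it samples weak hypotheses from the weighted examples until one has weighted error at most $1/4$. It then triples the weight of every example on which this hypothesis errs. If $2L+3$ attempts in one iteration all fail, it gives up and returns the zero function. This has probability at most $5L\,2^{-2L-3}\le1/s$.

If it does not give up, the learner returns the majority of the $5L$ hypotheses. The final total weight is at most $2^L(3/2)^{5L}<3^{5L/2}$. So fewer than half of the hypotheses err on any example, and the majority is correct on the whole sample.

The output is either the zero function or is described by $5LB$ positions in the sample and $5L$ indices. The number $M$ of descriptions satisfies $\ln M\le1+10BL^2$. We may assume that $s>10BL$, since otherwise $v/s\ge1$.

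Fix a description and the draws that it names. At least $s/2$ other draws remain. A hypothesis of error greater than $\eta$ errs on none of them with probability at most $e^{-\eta s/2}$. The expected error is therefore at most

$$\frac1s+\int_0^\infty\min\{1,Me^{-\eta s/2}\}\,d\eta=\frac{3+2\ln M}{s}\le\frac vs. \qquad\Box$$

Next we build a query program that imitates $f$. The algorithm DAgger [RGB11] relies on an online learner, which we do not have. Training a separate hypothesis for each step [RB10] takes about $H^2/\epsilon$ queries, and would double the exponent of $H$.

Instead, we ask only about the first history on a trajectory that is not yet *known*. The term comes from [KS02], but here a history can become known without ever being visited. What we count is the number of earlier rounds that would have asked about it. To keep the training samples independent we retrain on dyadic blocks of rounds, in the manner of [BS80].

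Let $m=\lceil32Lv/\epsilon\rceil$, with $v$ as in Lemma 4.1. Choose $L$ as the least positive integer for which $2^L\ge16mH/\epsilon$. Since $m$ increases with $L$, minimality gives

$$16mH/\epsilon\le2^L\le32mH/\epsilon. \tag{3}$$

The program `imitate` has rounds $i=1,\ldots,2^L$. A *block* is a set of rounds of the form $\{a2^b+1,\ldots,(a+1)2^b\}$. Each round lies in $L+1$ blocks. The binary expansion of $i-1$ partitions $\{1,\ldots,i-1\}$ into a set $\mathcal J_i$ of at most $L$ blocks.

Round $i$ defines a strategy $g_i$ and a set of histories $Z_i$. For a set of rounds $J$, let $c_J(p)$ be the number of $j\in J$ with $p\in Z_j$. A history is *known* in round $i$ if it belongs to at least $m$ of the sets $Z_1,\ldots,Z_{i-1}$. Round $i$ consists of three steps.

1. Let $g_i(p)$ be the weighted majority of the values $\varphi_J(p)$, $J\in\mathcal J_i$, with weights $c_J(p)$. Ties give $0$.
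2. Let $Z_i$ be the set of histories that are consistent with $g_i$, are not known, and have only known histories as proper prefixes. A trajectory passes through at most one member of $Z_i$.
3. For each block $J$ that ends at $i$, make $|J|$ fresh independent draws as follows. Choose $j\in J$ uniformly and generate a trajectory of $g_j$. If it passes through some $p\in Z_j$, the draw is $x(p)$ and we ask for its value. Otherwise the draw is $\bot$. Let $\varphi_J$ be the hypothesis that Lemma 4.1 returns on these draws.

At the end the program returns $g_i$ for a uniformly random $i$. If it is about to exceed $Q=24(L+1)mH$ queries, it stops and returns the zero strategy. It generates at most $(L+1)2^L$ trajectories.

The sets $Z_i$ are never written down. Given a history, we compute $g_j$ and membership in $Z_j$ on all its prefixes, for $j=1,2,\ldots$ in turn. This takes $\mathrm{poly}(2^L,H)$ evaluations of the stored hypotheses.

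**Lemma 4.2** *For every $f\in\mathcal F$, with probability at least $3/4$, an $f$-run of `imitate` returns a strategy $g$ with $e(f,g)\le\epsilon$.*

**Proof:** We analyze the program without the limit on queries.

The sets $Z_j$, $j\in J$, are fixed before the draws for $J$ are made. Each draw comes from the history $p$ with probability $c_J(p)q(p)/|J|$. By Lemma 4.1,

$$E\Big[\sum_{p:\ \varphi_J(p)\ne f(p)}c_J(p)q(p)\Big]\le v. \tag{4}$$

Let $U_i$ be the set of histories that are known in round $i$ and satisfy $g_i(p)\ne f(p)$. For $p\in U_i$, the blocks in $\mathcal J_i$ whose hypotheses err on $p$ have total weight at least $m/2$. Summing (4) over $\mathcal J_i$ gives

$$E[q(U_i)]\le 2Lv/m\le\epsilon/16. \tag{5}$$

Let $Y_i$ be the set of histories in $Z_i$ that are consistent with $f$. No history belongs to more than $m$ of the sets $Z_i$. Hence, by (1),

$$\sum_i q(Y_i)\le mH. \tag{6}$$

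Follow a trajectory of $g_i$, and consider the first history $p$ that is unknown or satisfies $g_i(p)\ne f(p)$, if there is one. This history is consistent with both $f$ and $g_i$, and all its proper prefixes are known. If it is unknown it lies in $Y_i$, and otherwise it lies in $U_i$. Such a history exists whenever the trajectory meets a disagreement with $f$ or passes through $Z_i$. Therefore both $e(f,g_i)$ and $q(Z_i)$ are at most $q(Y_i)+q(U_i)$.

By (3), (5) and (6), the returned strategy satisfies

$$E[e(f,g)]\le mH/2^L+\epsilon/16\le\epsilon/8 .$$

Given the past, the expected number of queries for a block $J$ is $\sum_{j\in J}q(Z_j)$. So the expected total number of queries is at most

$$(L+1)\,(mH+2^L\epsilon/16)\le3(L+1)mH=Q/8 .$$

By Markov's inequality, $e(f,g)>\epsilon$ has probability at most $1/8$, and exceeding $Q$ queries has probability at most $1/8$. □

It remains to remove the teacher. In the next two statements

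$$K=c\,\frac H\epsilon\log^5\frac H\epsilon,$$

where $c$ is a sufficiently large absolute constant, chosen separately for each statement. The degree of every polynomial is also an absolute constant.

**Lemma 4.3** *Let $H\ge k$. Given a $(k,d)$-pruner, we can compute a list of at most $K^d$ strategies such that for every $f\in\mathcal F$, with probability at least $3/4$, some $g$ in the list has $e(f,g)\le\epsilon$. This takes at most $K^{d+1}/\epsilon$ trajectories. The time is $K^d$ times a polynomial in $n,H,1/\epsilon,N$ and the time of the pruner.*

**Proof:** Apply Lemma 3.5 to `imitate`, with one stage for each draw and one for the output, and use Lemma 4.2.

We have $B=O(d\log k)$ and $d<k\le H$. Hence $L=O(\log(H/\epsilon))$ and $Q=O(BL^4H/\epsilon)$. It follows that $eQ/d\le K/2$ for large $c$, so $\Phi(Q,d)\le(K/2)^d$. The number of stages is $O(Q/\epsilon)$, which is at most $dK/\epsilon$ for large $c$. Since $d\le2^d$, the bounds follow. □

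**Theorem 4.4** *Let $1\le d<k$ and $0<\gamma\le1$. Suppose that $\mathcal F$ has an opener for depth $k$ with time $\tau$ and cost at most $\Phi(k,d)+1-\gamma$. Then in every POMDP with horizon $H\ge k$, the algorithm `search` of Figure 1 finds an $\epsilon$-near-best strategy with probability at least $1-\delta$. It generates at most*

$$K^{d+1}\,\epsilon^{-1}\log^2(2/\delta)$$

*trajectories, and it runs in time*

$$K^d\cdot\mathrm{poly}\big(n,H,1/\epsilon,\log(1/\delta),\Phi(k,d),\tau,1/\gamma\big).$$

*The same holds, with $\gamma=1$, if we are given a $(k,d)$-pruner with time $\tau$ in place of the opener.*

**Proof:** Lemma 3.1 gives a pruner, except with probability $\delta/3$. Apply Lemma 4.3 with accuracy $\epsilon/2$, independently $\lceil\log(3/\delta)\rceil$ times, and let $G$ be the union of the lists. Except with probability $\delta/3$, some $g\in G$ is at distance at most $\epsilon/2$ from a fixed best member of $\mathcal F$.

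Estimate the return of each member of $G$ from $\lceil8\epsilon^{-2}\ln(6|G|/\delta)\rceil$ fresh trajectories. Except with probability $\delta/3$, all the estimates are correct to within $\epsilon/4$. The strategy with the highest estimate is then $\epsilon$-near-best. Since $\ln|G|=O(d\log K+\log(2/\delta))$, the stated bounds hold after increasing $c$. □

A horizon $H<k$ is handled by appending dummy steps.

As an example, suppose that $\mathcal F$ has optimal mistake bound $d$, and that we can test whether labeled examples are consistent with a member of $\mathcal F$. Every complete tree of depth $d+1$ has an infeasible leaf [Lit88], and we can find one by testing all the leaves. This is a $(d+1,d)$-pruner, so we obtain the exponent $d+O(1)$ without any online algorithm.

## 5 Polynomial time search

Let $\mathcal F_n$ be a class of reactive strategies over $\{0,1\}^n$ for each $n$, with tree growth function $W_n$. Call the family *searchable* if one algorithm finds an $\epsilon$-near-best strategy in every POMDP, with probability at least $1-\delta$, in time $\mathrm{poly}(n,H,1/\epsilon,\log(1/\delta))$. The returned strategy must also run in such time.

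**Theorem 5.1** *The family is searchable if and only if some polynomial time algorithm reaches the prize of every lock of depth $n$ with probability at least $1/\mathrm{poly}(n)$.*

**Proof:** Given a search algorithm, run it in the lock with $\epsilon=\delta=1/2$, and execute its output once. Some member of $\mathcal F_n$ has return $1$, so the prize is reached with probability at least $1/4$.

Conversely, the assumed algorithm is an opener whose time and cost are at most $n^b$, for some integer $b$ and all $n\ge2$. For all large $n$ we have $b+1<n$ and $n^b\le\Phi(n,b+1)$. Apply Theorem 4.4 with $k=n$, $d=b+1$ and $\gamma=1$. For the finitely many other values of $n$, store the finite class $\mathcal F_n$ and estimate the return of each member. □

For the realizable case, assume that the members of $\mathcal F_n$ have names of length $\mathrm{poly}(n)$, which can be recognized and evaluated in polynomial time. A *consistency algorithm* receives examples labeled by a member of $\mathcal F_n$. It runs in polynomial time, and with probability at least $1/2$ it returns a member that agrees with the examples. Such an algorithm exists exactly when the family is properly PAC learnable in polynomial time [BEHW87, PV88]. Its output can be checked, so repetition makes its failure probability exponentially small.

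**Theorem 5.2** *The family is searchable with an output from $\mathcal F_n$ if and only if it has a consistency algorithm and $W_n(n)\le\mathrm{poly}(n)$.*

**Proof:** Suppose that the family is searchable in this sense. Theorem 5.1 and the first part of Lemma 3.1 bound $W_n(n)$. Given examples $(x_1,b_1),\ldots,(x_s,b_s)$, simulate the lock of depth $s$ that always shows $x_h$ at step $h$ and has its prize at $b_1\ldots b_s$. Every $1/2$-near-best member of $\mathcal F_n$ agrees with all the examples. This gives a consistency algorithm.

For the converse we first build an opener for depth $n$. It finds the feasible nodes level by level. It walks to each feasible node, reads its label, and tests both children with the consistency algorithm. Each level has at most $W_n(n)$ feasible nodes. So in polynomial time, with probability at least $1/2$, it visits every feasible leaf. As in Theorem 5.1 we obtain a pruner with constant $d$, except with probability $\delta/3$, and Lemma 4.3 runs in polynomial time.

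Let $f$ be a best member of $\mathcal F_n$. Choose a polynomially bounded integer $s\ge(4/\epsilon)\ln(8|\mathcal F_n|)$, and apply Lemma 4.3 with accuracy $1/(8s)$. For each $g$ in the list, generate $s$ trajectories of $g$ and look for a member $f_g\in\mathcal F_n$ that agrees with all their actions.

With probability at least $3/4$ the list contains a $g$ with $e(f,g)\le1/(8s)$. For this $g$, each of the following events has probability at most $1/8$:

- $f$ disagrees with one of the $s$ trajectories;
- a consistent member exists, but three calls to the consistency algorithm fail to find one;
- some member at distance more than $\epsilon/4$ from $g$ agrees with all $s$ trajectories.

The last bound holds because $|\mathcal F_n|e^{-s\epsilon/4}\le1/8$. So with probability at least $3/8$ we obtain a member $f_g$ with $e(f,f_g)\le1/(8s)+\epsilon/4\le\epsilon/2$. Repeat $O(\log(2/\delta))$ times, and select among the members found as in Theorem 4.4. □

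The bound on $W_n(n)$ in this proof uses only the number of trajectories of the search algorithm. This gives the following.

**Corollary 5.3** *Suppose that the family is properly PAC learnable in polynomial time. If a near-best strategy can be found in every POMDP with polynomially many trajectories and unlimited computation, then a near-best member of the class can be found in polynomial time.*

These results also hold for strategies whose input consists of the last $w\le n$ observations. Sufficiency is unchanged, since Section 4 allows any input map. For necessity, simulate a lock by showing each label as $w$ consecutive observations, and let only the last of the $w$ actions choose the child. We do not claim necessity for arbitrary history dependent classes.

At constant depth, the opener need only handle locks whose labels are all distinct. Such locks are deterministic, fully observed MDPs.

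**Corollary 5.4** *Fix $k\ge2$ and $0<\gamma\le1$. Suppose that a polynomial time algorithm has cost at most $2^k-\gamma$ on locks of depth $k$ with distinct labels. Then the family is searchable, with a number of trajectories that does not depend on $n$.*

**Proof:** The proof of Lemma 3.1 gives an algorithm that finds an infeasible leaf in every complete tree of depth $k$ with distinct labels. We use it to build a $(k',k'-1)$-pruner for $k'=k2^k$. The input is a complete tree of depth $k'$.

If a label repeats along a path, return a leaf whose path gives this label two different values. Otherwise we find a complete minor of depth $k$ with distinct labels, and return an infeasible leaf of this minor.

Choose the internal nodes of the minor greedily, starting with the root. To choose the next node below a given child, descend from that child until an unused label appears. Labels along a path are distinct and fewer than $2^k$ have been used. So each level of the minor takes at most $2^k$ levels of the tree, and depth $k'$ suffices. Below each child of a node on the last level, keep any one leaf. Now apply Theorem 4.4. □

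## 6 Lower Bounds

For fixed $d,\epsilon$ and $\delta$, Theorem 4.4 uses $H^{d+1}$ trajectories, up to logarithmic factors. The following claim shows that this exponent is within one of the best possible. We make no such claim about the exponent of $1/\epsilon$.

**Claim 6.1** *Let $d\le H\le2^n$, and let $\mathcal F$ consist of the functions that equal $1$ on at most $d$ inputs. Then $\mathcal F$ has an opener of cost $\Phi(k,d)$ for every $k>d$. Every search algorithm with $\epsilon=\delta=1/2$ needs at least $\Phi(H,d)/4-1$ trajectories.*

**Proof:** The class has mistake bound $d$, so Section 2.2 gives the opener. A tree that shows distinct inputs $x_1,\ldots,x_H$ on its successive levels has $\Phi(H,d)$ feasible leaves. As in Theorem 5.1, a search algorithm with $\ell$ trajectories gives an opener for depth $H$ of cost $4(\ell+1)$. Apply Lemma 3.1. □

Finally, we show that efficient search does not require an efficient algorithm with a small mistake bound. The construction combines the one-way sequences of Blum [Blu94] with the disjoint blocks that [DKS24] use for computable learning.

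**Theorem 6.2** *If one-way permutations exist, then there is a family of polynomial time reactive strategies with the following properties.*

1. *With unlimited computation it can be learned online with one mistake.*
2. *It is searchable with $\tilde O(H^3\epsilon^{-4}\log^2(2/\delta))$ trajectories, independently of $n$.*
3. *Every polynomial time online algorithm, even a randomized one, makes $\Omega(n)$ expected mistakes on some sequence labeled by the class.*

**Proof:** By [GL89] there is a polynomial time permutation $\pi$ of $\{0,1\}^\lambda$ with a hard-core bit $b$. This means that $b$ is efficiently computable, and that for uniform $y$ no polynomial time algorithm predicts $b(\pi^{-1}(y))$ from $y$ with non-negligible advantage.

Let $\lambda=\lfloor n/2\rfloor$. An input encodes a pair $(t,y)$ with $1\le t\le\lambda$ and $y\in\{0,1\}^\lambda$. All our functions are $0$ on strings that encode no pair. The *tag* of $(t,y)$ is $\pi^t(y)$. For $z\in\{0,1\}^\lambda$ define

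$$f_z(t,y)=\begin{cases}b(\pi^{-1}(y))&\text{if }\pi^t(y)=\pi^{\lambda+1}(z),\\ 0&\text{otherwise.}\end{cases}$$

In the first case $\pi^{-1}(y)=\pi^{\lambda-t}(z)$, so $f_z$ can be evaluated efficiently from $z$.

For the first property, predict $0$ until a mistake occurs. The tag of that input determines $z$.

For the second property we give a $(3,2)$-pruner and apply Theorem 4.4. Its input is a complete tree of depth $3$. If the root label encodes no pair, every leaf below the $1$-child is infeasible. Otherwise, a function that moves to the $1$-child is zero on every label whose tag differs from that of the root.

Distinct labels with the root's tag have distinct values of $t$. For two of them, $(t,y)$ and $(t',y')$ with $t<t'$, we have $\pi^{-1}(y)=\pi^{t'-t-1}(y')$. So we can efficiently compute the value of such a function on all these labels except the one with the largest $t$. The two possible values on that label lead to at most two of the four leaves below the $1$-child. Return one of the other leaves below it.

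For the third property, choose $z$ uniformly. Present the inputs $(t,y_t)$ for $t=1,\ldots,\lambda$, where $y_t=\pi^{\lambda+1-t}(z)$. Each $y_t$ is uniform, and the label of $(t,y_t)$ is $b(\pi^{-1}(y_t))$. All earlier inputs and labels can be computed from $y_t$: for $j<t$ we have $y_j=\pi^{t-j}(y_t)$, and the $j$th label is $b(y_{j+1})$.

Suppose that an efficient online algorithm makes at most $\lambda/3$ mistakes on this sequence in expectation. Given a uniform $y$, choose $t$ uniformly, set $y_t=y$, and simulate the algorithm up to its $t$th prediction. This predicts $b(\pi^{-1}(y))$ with probability at least $2/3$, which is impossible for large $\lambda$. □

---

1. Turn the opener into a pruner by fixing its coins (Lemma 3.1). This step uses no trajectories of the POMDP.
2. Run `imitate` with accuracy $\epsilon/2$. At each query, continue with both answers. After each stage, delete runs with the pruner until $\mu_k(T)\le\Phi(k,d)$ (Lemma 3.5).
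3. Perform step 2 a total of $\lceil\log(3/\delta)\rceil$ times. Let $G$ be the set of strategies returned by the surviving runs.
4. Estimate the return of every $g\in G$ from fresh trajectories, and output a strategy with the highest estimate.

Figure 1: Algorithm `search`.
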